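\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vxi}{\boldsymbol{\xi}}
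\newcommand{\vpsi}{\boldsymbol{\psi}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{\bf Beyond Weak Confounding: Learning Sparse, Randomly Weighted Graph
Mat\'ern Fields with Hidden Nodes and a Non-Integer Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph Mat\'ern field has covariance $(\kappa^2D+L)^{-\alpha}$. When some nodes
are hidden, a power of the observed covariance is known to reveal the edges among
the observed nodes, provided the hidden nodes are weakly coupled to them. We remove
this proviso for sparse networks with random weights and non-integer $\alpha>0$.
The graph is any connected graph of bounded degree on $N$ nodes, the weights are
independent with bounded densities on any fixed compact interval of positive
numbers, and $(\alpha,\kappa)$ is unknown within a compact set that avoids integer
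$\alpha$. Suppose that nodes are hidden independently, with probability below a
constant determined by these bounds. For every $\varepsilon>0$, a polynomial-time
estimator then uses $O_\varepsilon(\log N)$ samples and finds the exact observed
neighborhood of each observed node with probability $1-\varepsilon$. If the hiding
probability is at most $N^{-\gamma}$, it finds the whole observed subgraph from
polynomially many samples. For every positive integer $\alpha$ and a suitable
degree bound, the first guarantee is unattainable even from the exact covariance.
The constants in our bounds are not explicit.
\end{abstract}

\section{Introduction}

Two measured variables of a complex system may move together because they
interact, or because an unmeasured variable acts on both. Telling these cases apart
is the basic difficulty of learning a network from part of its nodes. It becomes
harder when the law that turns the network into data is also unknown.

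Santos, Santos, Rodrigues and Moura~\cite{SSRM} study this problem for graph
Mat\'ern fields, where one exponent $\alpha$ indexes the unknown law. They prove
that the power $-1/\alpha$ of the observed population covariance separates edges
from non-edges when the coupling between observed and hidden nodes is small. They
also suggest that recovery is information-theoretically impossible once this
smallness condition fails. The open case is thus the one of most interest, in which
a hidden node is tied to its neighbors as strongly as they are tied to each other,
or much more strongly.

We show that, in sparse networks with random weights and sparse hidden sets, strong
confounders can be removed exactly as long as $\alpha$ is not an integer. The
mechanism is as follows. Write $\cL=\kappa^2D+L$ and $C=\cL^{-\alpha}$, and suppose
that the ball of radius $J$ around some node $o$ is fully observed. Since $C$
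commutes with $\cL$, one can hope to learn the rows of $\cL$ inside that ball. With
these rows one can evaluate, at \emph{every} observed node, the vectors
\begin{equation}\label{eq:idea}
\vg_i=C\cL^i\ve_o,\qquad\text{which satisfy}\qquad
\vg_{i+1}=\cL\vg_i\quad(0\le i<J).
\end{equation}
The static covariance thereby yields a \emph{trajectory} of the network dynamics.
If $\alpha$ is an integer, then $\vg_\alpha=\ve_o$, and from that time on the
trajectory vanishes outside the ball. Otherwise it keeps exciting the surrounding
network, and the way a confounded node responds distinguishes its direct links from
those routed through hidden nodes.

Our contributions, for bounded degrees and independent weights with bounded
densities, are these.
\begin{itemize}
\item \textbf{Local Recovery without Weak Coupling.} For unknown non-integer
$\alpha$, the observed neighbors of a node are found in polynomial time from
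$\delta^{-K}\log N$ samples, with failure probability $\delta$. We require a
bounded cluster of confounders around that node and one fully observed ball within
bounded distance. The remaining nodes may be hidden in any pattern
(Theorem~\ref{thm:local}).
\item \textbf{Randomly Hidden Nodes.} With a small constant fraction of nodes
hidden at random, $O(\log N)$ samples bring the error probability at each node
below any prescribed constant. With a polynomially small fraction hidden,
polynomially many samples give the whole observed subgraph
(Theorem~\ref{thm:random}).
\item \textbf{An Arithmetic Dichotomy.} For each positive integer $\alpha$, local
recovery fails on some bounded-degree graphs, however many samples are available
(Theorem~\ref{thm:integer}).
\item \textbf{Necessity.} The result is false for worst-case weights, and under
our local conditions exact recovery of all edges does require polynomially many
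samples (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related work}

\subsection{Graph Learning with Hidden Nodes}

The closest result is the theorem of~\cite{SSRM}. It needs weak coupling and the
correct power, and it concerns the population covariance. On the other hand, it
needs neither bounded degrees nor random weights, so our theorems do not contain
it. For diffusion networks observed through time series, consistency under partial
observability is surveyed in~\cite{MSS}. For Gaussian graphical models, which
correspond to $\alpha=1$, sparse-plus-low-rank methods require incoherence or
irrepresentability~\cite{CPW,PS}, and local methods have been analyzed under large
girth and correlation decay~\cite{AV}.

Learning a graph from the commutation of its shift operator with the covariance is
standard in graph signal processing~\cite{SMMR}, and hidden nodes were incorporated
in~\cite{BRM,NRBMS}. The error bound of~\cite{NRBMS} retains a term that measures
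how well the hidden influence has been approximated. We use the same commutation
identity, but only on sets of bounded size, and we prove that the resulting
equations remove this influence exactly.

\subsection{Fractional Operators over Graphs}

Mat\'ern fields on graphs were introduced in~\cite{Bor}. The Markov property of
integer orders is classical~\cite{LRL}. The principle that fractional powers
\emph{help} in inverse problems comes from the fractional Calder\'on
problem~\cite{GSU,Fei}. On finite graphs, Covi and Lassas~\cite{CL} study long-jump
random walks, and Li~\cite{Li} shows that a fractional power raises the coupling
rank on certain known Cayley graphs, which allows a potential to be recovered from
exact data. Here the graph, its weights, the hidden nodes and the exponent are all
unknown, and the data are samples.

Three further ideas are borrowed. Galois symmetry was used by Emmrich~\cite{Emm} to
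show that minors of Laplacian eigenvector matrices do not vanish. Identification
from a single rich trajectory is the theme of persistency of
excitation~\cite{Wil}. Our model of random weights is that of smoothed
analysis~\cite{ST}.

\section{Problem formulation}\label{sec:model}

Let $\cG$ be a connected graph on $N$ nodes, with symmetric matrix of edge weights
$A$. Put $D=\operatorname{diag}(A\mathbf 1)$, $L=D-A$ and $\tau=1+\kappa^2$. The
field of~\cite{SSRM} is
\begin{equation}
\mathbf y\sim\mathsf N(0,C),\qquad C=\cL^{-\alpha},\qquad
\cL=\kappa^2D+L=\tau D-A ,
\end{equation}
where the noise variance has been absorbed in the weights. We are given $T$
independent samples of $\mathbf y_{\cS}$, for a set $\cS$ of observed nodes, and we
write $\widehat C$ for their empirical covariance. The goal is to find the edges of
$\cG$ inside $\cS$. We make the following standing assumptions.
\begin{itemize}
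\item[(A1)] All degrees of $\cG$ are at most $d$, where $d\ge2$.
\item[(A2)] The edge weights are independent, take values in
$[a_-,a_+]\subset(0,\infty)$, and have densities bounded by $\Lambda$.
\item[(A3)] $(\alpha,\kappa)$ lies in a compact set
$\Theta\subset\big((0,\infty)\setminus\mathbb Z\big)\times(0,\infty)$.
\end{itemize}
We call $d,a_\pm,\Lambda,\Theta$ the \emph{model constants}. They are known to the
estimator and otherwise arbitrary. The weights need not be identically distributed,
so (A2) covers a small random perturbation of any prescribed weights. In
particular, the edges at hidden nodes may exceed the observed edges by any fixed
factor. The set $\cS$ is either fixed or independent of the weights and the field.

\section{Structure Recovery under Strong Confounding}

Write $\cB(v,\ell)$ for the ball of radius $\ell$ around $v$ in the hop distance of
$\cG$. A \emph{hidden component} is a connected component of the subgraph induced
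by the hidden nodes. Let $\mu=5d\nu$, where the integer $\nu$ of
Lemma~\ref{lem:screen} depends only on the model constants. For $x\in\cS$, define
the \emph{confounding cluster} $\cH(x)$ as the smallest union of hidden components
with two properties: it contains all hidden neighbors of $x$, and together with a
component $\cK$ it contains all hidden nodes within distance $\mu|\cK|$ of $\cK$.

\begin{theorem}[Local recovery]\label{thm:local}
Assume (A1)--(A3). For every integer $s\ge1$ there is an integer $J$, and for every
integer $R\ge1$ there is then a constant $K$, depending only on these parameters
and the model constants, with the following property. Let $N\ge K$,
$0<\delta\le\frac12$ and $T\ge\delta^{-K}\log N$. Let $x\in\cS$ satisfy
\begin{itemize}
\item[\rm(L1)] $|\cH(x)|\le s$;
\item[\rm(L2)] $\cB(o,J)\subseteq\cS$ for some, unknown, node $o\in\cB(x,R)$.
\end{itemize}
Then, with probability at least $1-\delta$ over the weights and the samples, the
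estimator of Section~\ref{sec:method} returns exactly the observed neighbors $v$ of
$x$. It also returns $A_{xv}/a$ within $\delta$, where $a\in[a_-,a_+]$ does not
depend on $v$. Running it at all nodes takes $O(N^2T+N\delta^{-K})$ arithmetic
operations.
\end{theorem}

When nodes go missing at random, the two local conditions need not be assumed.

\begin{theorem}[Randomly hidden nodes]\label{thm:random}
Assume (A1)--(A3), and hide each node independently with probability $p$.
\begin{enumerate}
\item[\rm(a)] There is $p_0>0$, depending only on the model constants, such that
the following holds for $p\le p_0$. For every $\varepsilon>0$ there is
$K_\varepsilon$ such that, if $N\ge K_\varepsilon$ and $T\ge K_\varepsilon\log N$,
then for every node $x$, given that $x$ is observed, the estimator returns exactly
its observed neighbors with probability at least $1-\varepsilon$.
\item[\rm(b)] For every $\gamma>0$ there is $K_\gamma$ such that, if
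$p\le N^{-\gamma}$ and $T\ge N^{K_\gamma}$, the estimator returns exactly the
subgraph induced by $\cS$ with probability $1-O(1/N)$.
\end{enumerate}
In both cases the running time is polynomial in $N$ and $T$.
\end{theorem}

Note that $p_0$ does not depend on $\varepsilon$. An observed node has a hidden
neighbor with probability at least $p$, so for $\varepsilon\ll p$ part~(a) says
that nearly all \emph{confounded} nodes are resolved.

\textbf{Remark.} The proofs, in Appendices~\ref{app:generic}
and~\ref{app:recovery}, do not treat the hidden nodes as a small perturbation.
Non-integrality enters at a single point: continuing the weights around a complex
loop multiplies one number $\lambda_i^{-\alpha}$ by $e^{-2\pi\mathrm i\alpha}\ne1$
and leaves all eigenvalues $\lambda_j$ of $\cL$ unchanged.

\section{Methodology}\label{sec:method}

The estimator takes $s,R,\delta$ as inputs and treats each $x\in\cS$ separately. It
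does not estimate $\alpha$. Put $\ell_1=3\mu s$. The constants
$\vartheta,k,K_0,K_1$ and the accuracy $\eta$, which is polynomial in $\delta$, are
fixed in the appendices.

\paragraph{Screening.}
For $v\in\cS$ and $1\le\ell\le R+J$, let
$\cN_\ell(v)=\{y\in\cS:\widehat C_{vy}\ge\vartheta^\ell\}$. When $\widehat C$ is
accurate, Lemma~\ref{lem:screen} gives
\begin{equation}\label{eq:sandwich}
\cB(v,\ell)\cap\cS\subseteq\cN_\ell(v)\subseteq\cB(v,\nu\ell).
\end{equation}
The estimator aborts if some $|\cN_\ell(v)|$ exceeds $d^{\nu\ell+1}$.

\paragraph{Patterns.}
A \emph{pattern} is a guess of the local combinatorial structure. It has three
parts.
\begin{itemize}
\item[(P1)] Sets $\cI_0\subseteq\cI\subseteq\cN_{R+J}(x)$ with $|\cI_0|=k$, and
sets $\cP_v\subseteq\cN_1(v)\setminus\{v\}$ for $v\in\cI$. The set $\cP_v$ is the
proposed complete list of neighbors of $v$.
\item[(P2)] A node $o\in\cI$ such that every node reachable from $o$ in fewer than
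$J$ steps $v\to y\in\cP_v$ lies in $\cI$.
\item[(P3)] A graph $\cG'$ on $\cN_{\ell_1}(x)\cup\cH'$, where $\cH'$ is a set of
at most $s$ auxiliary nodes. Let $\cQ_1$ be the set of observed nodes adjacent to
$\cH'$ in $\cG'$. For $q\in\cQ_1$, let $t(q)$ be the total size of the components
of $\cG'[\cH']$ adjacent to $q$, and put
\[
\cQ=\{x\}\cup\bigcup_{q\in\cQ_1}\cN_{2t(q)+2}(q).
\]
We require that $\cQ\subseteq\cN_{\ell_1}(x)$ and that all $\cG'$-neighbors of
$\cQ_1$ lie in $\cQ\cup\cH'$.
\end{itemize}
The \emph{cost} of a pattern is $\sum_{v\in\cI_0}|\cP_v|$. The number of patterns
is bounded independently of $N$.

\paragraph{Equations.}
The unknowns of a pattern are vectors $\vb_v$ supported on $\cP_v\cup\{v\}$ for
$v\in\cI$, a symmetric matrix $B$ whose off-diagonal support lies in $\cG'$, and
numbers $\xi_i(y)$ for $y\in\cH'$ and $0\le i\le J$. They lie in $[-K_0,K_0]$ and
are normalized by
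\begin{equation}\label{eq:norm}
\max\{|b_v(y)|:v\in\cI_0,\ y\in\cP_v\}=1 .
\end{equation}
Put $\vf_0=\ve_o$ and $\vf_{i+1}=\sum_vf_i(v)\vb_v$ for $i<J$, which makes sense by
(P2). At observed nodes $v$ put $\xi_i(v)=(\widehat C\vf_i)(v)$. The equations are
\begin{align}
\langle\vb_v,\widehat C\ve_{v'}\rangle&=\langle\ve_v,\widehat C\vb_{v'}\rangle
&&(v,v'\in\cI),\label{eq:comm}\\
\xi_{i+1}(v)&=(B\vxi_i)(v)&&(v\in\cQ\cup\cH',\ 0\le i<J).\label{eq:dyn}
\end{align}
The first family expresses commutation. The second asks the small network $B$ to
reproduce the trajectory~\eqref{eq:idea}.

\paragraph{Selection.}
For each pattern, search the grid of mesh $\eta$, where $1/\eta$ is an integer, for
unknowns that obey~\eqref{eq:norm} and satisfy \eqref{eq:comm}--\eqref{eq:dyn} to
within $K_1\eta$. Among the patterns for which the search succeeds, take one of
least cost, with any of its solutions. Return the observed nodes $v\ne x$ with
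$|B_{xv}|\ge a_-/(2a_+)$, together with the values $|B_{xv}|$.

\section{Limits of Recovery}

The next two results are proved in Appendix~\ref{app:lower}. The first shows that
no integer can be admitted in (A3).

\begin{theorem}[Integer exponents]\label{thm:integer}
Let $\alpha$ be a positive integer, let $\kappa>0$ and $0<a_-<a_+$, and let the
weights be independent and uniform on $[a_-,a_+]$. There are $s$ and $c>0$ such
that, for all large $N$, the following holds. Two connected graphs of degree at
most $s+2$ have the same $s$ hidden nodes and differ only in one edge $xx'$ between
observed nodes, and every test between them based on the exact matrix $C_\cS$ errs
with probability at least $c$ under one of them. For any fixed $J$ and $N$ large,
the node $x$ satisfies (L1) and (L2) with $R=J$.
\end{theorem}

Under random hiding with $0<p<1$, those $s$ nodes are hidden and $x,x'$ are
observed with probability $p^s(1-p)^2$. Hence the conclusion of
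Theorem~\ref{thm:random}(a) fails on these graphs as well.

\begin{theorem}[Random weights and polynomial sample size are needed]
\label{thm:lower}
Let $\alpha>0$ be a non-integer and let $\kappa>0$.
\begin{enumerate}
\item[\rm(a)] There are two weighted graphs on four observed nodes, two hidden
nodes and a root, with different edges among the four observed nodes, that give the
same $C_\cS$ when attached by the root to any network.
\item[\rm(b)] There are $a_\pm$, $R$ and $c>0$, and for all large $N$ a family of
connected graphs of degree at most $6$, in which every observed node satisfies (L1)
and (L2) with $s=2$, such that the following holds for uniform weights. If
$T\le cN^{2/11}$, every estimator of the observed subgraph errs with probability at
least $1/8$ on some member of the family.
\end{enumerate}
\end{theorem}

\section{Concluding Remarks}

For sparse Mat\'ern networks with random weights, under the local conditions (L1)
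and (L2), the strength of the confounders affects only the constants. Whether they
can be removed in general is decided by the exponent. The familiar cases
$\alpha=1$ and $\alpha=2$, graphical models and structural equation models, belong
to the exceptional set.

The estimator proves that efficient recovery is possible, but it is not a practical
procedure. The constants $J$ and $K$ are very large, $K$ is not explicit, and $p_0$
decreases as the range of the weights widens. We have not determined the largest
admissible hiding probability or the best exponent in Theorem~\ref{thm:random}(b).

\appendix

\section{Preliminary Formalism}

\subsection{Notation}

For a set of nodes $\cU$, $\R^\cU$ is the space of vectors supported on $\cU$, and
$\Pi_\cU$ is the orthogonal projector onto it. We use two facts without comment:
$|\cB(v,\ell)|\le d^{\ell+1}$, and for positive weights $(\cL^j)_{vy}$ is zero when
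$\dist(v,y)>j$ and nonzero when $\dist(v,y)=j$. Constants never depend on $N$,
$\cG$ or $\cS$.

A property is \emph{generic} for a connected graph if it holds for almost all
positive weights. Since $\cL\succeq\kappa^2D$, the matrix $\cL^{-\alpha}$ is real
analytic in the positive weights. It remains continuous as the weights outside a
spanning tree tend to zero. Hence a polynomial in the weights and the entries of
$\cL^{-\alpha}$ is generically nonzero as soon as it is nonzero for one positive
weighting of one spanning tree.

\subsection{Auxiliary Bounds}

We use the following published results.
\begin{itemize}
\item \emph{Rado's theorem}, in its defect form~\cite{Rado,Perf}. For subspaces
$W_1,\dots,W_m$ of a finite-dimensional vector space, the largest rank of a family
$(\vu_j)$ with $\vu_j\in W_j$ is
$\min_{\mathcal E\subseteq\{1,\dots,m\}}
\big(\dim\sum_{j\in\mathcal E}W_j+m-|\mathcal E|\big)$.
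\item \emph{\L{}ojasiewicz's inequality}~\cite[Cor.~2.6.7]{BCR}. If $f$ and $g$ are
continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes
wherever $f$ does, then $|g|^K\le K|f|$ for some $K$.
\item \emph{The sublevel bound}~\cite{CCW}. If a real function satisfies
$|f^{(j)}|\ge c$ on an interval, with $j\ge1$, then $\{|f|\le t\}$ has length at
most $K_j(t/c)^{1/j}$ there.
\end{itemize}

\begin{lemma}[Screening]\label{lem:screen}
There are $\vartheta\in(0,1)$ and an integer $\nu\ge3$, depending only on the model
constants, such that \eqref{eq:sandwich} holds whenever $\ell\ge1$ and all entries
of $\widehat C-C_\cS$ are at most $\vartheta^\ell/2$ in modulus.
\end{lemma}

\begin{proof}
Write $\cL=m(I-W)$ with $m=\tau da_+$. The matrix $W$ is entrywise nonnegative, it
is at least $a_-/m$ on edges, and its row sums are at most $1-\kappa^2a_-/m$. We
have $C=m^{-\alpha}\sum_jc_jW^j$, where
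$c_j=\alpha(\alpha+1)\cdots(\alpha+j-1)/j!$ is at least $\min(1,\alpha)^j$ and
grows at most polynomially. Hence
$c\,\vartheta_1^{\dist(v,y)}\le C_{vy}\le c'\vartheta_2^{\dist(v,y)}$ uniformly on
$\Theta$, with $c,c'>0$ and $\vartheta_1,\vartheta_2\in(0,1)$. Choose $\vartheta$
with $2\vartheta^\ell\le c\,\vartheta_1^\ell$, and then $\nu$ with
$c'\vartheta_2^{\nu\ell}<\vartheta^\ell/2$, for all $\ell\ge1$.
\end{proof}

\section{Generic Rank Properties of Fractional Powers}\label{app:generic}

Throughout this appendix $\tau>1$ and $\alpha\notin\mathbb Z$ are fixed, and $w$
denotes the vector of edge weights.

\subsection{Monodromy on Trees}

\begin{lemma}[Irreducibility]\label{lem:irr}
For a tree that contains a path with three edges, the polynomial
$\chi=\det(\lambda I-\cL(w))$ is irreducible in $\mathbb C[\lambda,w]$.
\end{lemma}

\begin{proof}
The factors of $\chi$ may be taken homogeneous and monic in $\lambda$. Let $e$ be a
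leaf edge. We first note that no $\lambda-cw_e$ divides $\chi$. As $w_e\to0$ with
the other weights fixed and positive, exactly one eigenvalue tends to $0$, and it
equals $\tau w_e+O(w_e^2)$. So we would have $c=\tau$. But when $w_e$ is the only
nonzero weight, the eigenvalues are $0$ and $(\tau\pm1)w_e$.

For the path with weights $w_1,w_2,w_3$, and with $\tau'=\tau-1/\tau$,
\[
\det\cL=\tau^2w_1w_3\big[(\tau'w_1+\tau w_2)(\tau'w_3+\tau w_2)-w_2^2\big].
\]
The bracket is a quadratic form of rank three and hence is irreducible. In a proper
factorization of $\chi$, one factor therefore has constant term $cw_1$, $cw_3$ or
$cw_1w_3$. The first two cases have been excluded. In the third, two eigenvalues
have product $cw_1w_3$. Letting $w_1=w_3\to0$ with $w_2=1$ gives $c=\tau^2$.
Setting $w_2=0$ gives $c\in\{(\tau\pm1)^2,\tau^2-1\}$, a contradiction.

A larger tree has a leaf edge $e$ outside the given path. At $w_e=0$ we have
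$\chi=\lambda\chi'$, where $\chi'$ is irreducible by induction. A proper
factorization of $\chi$ would thus have a factor $\lambda-cw_e$.
\end{proof}

For such a tree, the complex weights at which $\cL$ has distinct nonzero
eigenvalues form the complement of a hypersurface, which is connected. Near a
positive point of this set, the eigenvalues $\lambda_1,\dots,\lambda_n$, the
spectral projectors $P_i$ and the numbers $z_i=\lambda_i^{-\alpha}$ are holomorphic
germs. The entries of $P_i$ lie in the field
$\mathbb K=\mathbb C(w,\lambda_1,\dots,\lambda_n)$. Continuation along loops acts
by automorphisms of $\mathbb K$, and by Lemma~\ref{lem:irr} it permutes the pairs
$(\lambda_i,P_i)$ transitively. We record three consequences.

\begin{itemize}
\item[(M1)] \emph{Generically the spectrum is simple and no eigenvector has a zero
entry, so each $\ve_v$ is a cyclic vector.} Indeed $\sum_i(P_i)_{vv}=1$, so by
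transitivity no $(P_i)_{vv}$ vanishes identically.

\item[(M2)] \emph{For index sets $\mathcal X$ and $\mathcal Y$, the average of
$|\pi\mathcal X\cap\mathcal Y|$ over the monodromy permutations $\pi$ is
$|\mathcal X||\mathcal Y|/n$.} This holds for any transitive group.

\item[(M3)] \emph{Let $n\ge5$. If $F\in\mathbb K[Z_1,\dots,Z_n]$ has degree $m$ and
contains a squarefree monomial of degree $m$, then $F(z)\ne0$.}
\end{itemize}
To prove (M3), take a leaf edge $e$ outside the three-edge path, and fix the other
weights so that the smaller tree has simple positive spectrum. For small $w_e$ all
eigenvalues are holomorphic in $w_e$, and exactly one vanishes at $w_e=0$, to first
order. A small loop of $w_e$ around $0$ thus fixes $\mathbb K$, multiplies one
$z_i$ by $\zeta=e^{-2\pi\mathrm i\alpha}\ne1$, and fixes the others. Conjugating
this loop gives such an automorphism $\sigma_i$ for every $i$. If
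$c\prod_{i\in\mathcal X}Z_i$ is the squarefree term, then
$\prod_{i\in\mathcal X}(\sigma_i-1)$ annihilates all other terms of $F(z)$ and
leaves $c(\zeta-1)^m\prod_{i\in\mathcal X}z_i\ne0$.

The next lemma says that, on a bounded set of entries of a large network, a
non-integer power is as nondegenerate as an arbitrary graph filter.

\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
Consider a tree on $n\ge5$ nodes that contains a path with three edges.
\begin{enumerate}
\item[\rm(a)] Let $F$ be a homogeneous polynomial of degree $m$ in $\omega$ entries
of a matrix, with $n\ge m\omega^2$. If $F(h(\cL))\ne0$ for some weights and some
polynomial $h$, then generically $F(\cL^{-\alpha})\ne0$.
\item[\rm(b)] Let $X$ and $X'$ be matrices of sizes $n\times m$ and $n\times m'$,
polynomial in $w$ and generically of full column rank, with $m'\ge m^2$. Then
generically $X'^\top\cL^{-\alpha}X$ has rank $m$.
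\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathbf t_i\in\mathbb K^\omega$ list the relevant entries of $P_i$. Since
$h(\cL)=\sum h(\lambda_i)P_i$, the polynomial $F$ does not vanish on the span of
the $\mathbf t_i$. Monodromy maps an index set that gives a basis of this span to
another such set. By (M2) and $(m-1)\omega^2<n$, we can successively choose $m$
disjoint bases. The symmetric multilinear form of $F$ is nonzero on some tuple
$(\mathbf t_{i_1},\dots,\mathbf t_{i_m})$ with $i_l$ in the $l$th basis. These
indices are distinct, so $F(\sum Z_i\mathbf t_i)$ contains the squarefree monomial
$Z_{i_1}\cdots Z_{i_m}$. Apply (M3).

(b) By (M1), the vectors $\vu_i=P_i\ve_1$ form a basis of $\mathbb K^n$, and
$P_i=\vu_i\vu_i^\top/u_i(1)$. Suppose we have $j<m$ indices on which both families
$(X^\top\vu_i)$ and $(X'^\top\vu_i)$ are independent. Let $\mathcal Y$ be the set
of $i$ for which $X^\top\vu_i$ lies in the span of the $j$ chosen vectors, and
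define $\mathcal Y'$ likewise. Every basis drawn from the first family has at most
$j$ indices in $\mathcal Y$, so (M2) gives $|\mathcal Y|\le nj/m$. Similarly
$|\mathcal Y'|\le nj/m'$. The sum of these bounds is less than $n$, so another
index can be added. We arrive at $m$ indices that are independent in both families.
By the Cauchy--Binet formula, their product occurs in some $m\times m$ minor of
$X'^\top(\sum Z_iP_i)X$. Apply (M3).
\end{proof}

\subsection{Rigidity of the Commutation Equations}

Put $n_0=d^{\nu+1}$ and $k_1=n_0^2$.

\begin{proposition}[Rigidity]\label{prop:rigid}
There is $\ell_0=\ell_0(d,\nu)\ge2\nu+5$ with the following property. In a
connected graph of degree at most $d$ with at least $(k_1n_0)^5$ nodes, let $\cT$
be a set of $k_1$ nodes at pairwise distances at least $\ell_0$. Then, for
$C=\cL^{-\alpha}$ and generic weights, the solutions
$\vb_v\in\R^{\cB(v,\nu)}$, $v\in\cT$, of
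\begin{equation}\label{eq:rigid}
\langle\vb_v,C\ve_{v'}\rangle=\langle\ve_v,C\vb_{v'}\rangle\qquad(v,v'\in\cT)
\end{equation}
form a space of dimension at most $\nu+1$.
\end{proposition}

\begin{proof}
The balls $\cB_v=\cB(v,\nu)$, $v\in\cT$, are disjoint. Take a spanning tree that
contains a breadth-first tree of each of them. The claim is that some minor of
\eqref{eq:rigid} is nonzero, and this minor is a homogeneous polynomial of degree
at most $k_1n_0$ in at most $(k_1n_0)^2$ entries of $C$. By
Lemma~\ref{lem:nondeg}(a), it suffices to prove the claim with $C$ replaced by
$h(\cL)$, for one weighting of the tree and one polynomial $h$.

\emph{Step 1: marking edges.} The smallest subtree containing $\cT$ splits, at the
nodes of $\cT$ and at its branch points, into at most $2k_1$ segments. Call a
segment long if it has at least $\ell_0/(2k_1)$ edges. Contracting the other
segments keeps the nodes of $\cT$ distinct. So the paths joining different pairs of
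$\cT$ contain different nonempty sets of long segments. On the $i$th long segment,
$i\ge1$, mark $2^in_0$ disjoint edges whose endpoints are inner nodes of the
segment and lie in no $\cB_v$. This is possible when $\ell_0$ is large. The numbers
$j_{vv'}$ of marked edges between $v$ and $v'$ are then distinct positive multiples
of $2n_0$.

\emph{Step 2: weights.} Give weight $1$ to the marked edges, and weight $\epsilon$
to the other tree edges that do not lie inside a ball. Let $\cL_v$ be the operator
of the breadth-first tree of $\cB_v$, taken in isolation. This tree has depth
$\nu\ge3$, so we may choose its weights as in (M1). Put $\lambda_*=\tau+1$, and
rescale these weights so that $\cL_v\succ\lambda_*I$. An irreducible positive
definite matrix with nonpositive off-diagonal entries has an entrywise positive
inverse. So no entry of $\adj(\lambda I-\cL_v)$ vanishes at $\lambda=0$ or
$\lambda=\lambda_*$. Rescaling the weights of $\cB_v$ rescales the roots of these
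entries. We can therefore also arrange that entries belonging to different balls
are coprime polynomials.

\emph{Step 3: decoupling the pairs.} Fix a pair $v\ne v'$. Suppose that their path
leaves $\cB_v$ at $a$, enters $\cB_{v'}$ at $a'$, and has $m$ edges of weight
$\epsilon$. Put $\vpsi=\adj(\lambda I-\cL_v)\ve_a$ and
$\vpsi'=\adj(\lambda I-\cL_{v'})\ve_{a'}$. Expanding the resolvent in $\epsilon$ on
a large circle gives, for $y\in\cB_v$ and $y'\in\cB_{v'}$,
\[
h(\cL)_{yy'}=\frac{(-\epsilon)^m}{2\pi\mathrm i}\oint
h\,r_{vv'}\,\psi(y)\,\psi'(y')\,d\lambda+O(\epsilon^{m+1}).
\]
Here $r_{vv'}$ is $1/\big(\det(\lambda I-\cL_v)\det(\lambda I-\cL_{v'})\big)$ times
one resolvent entry for each block of $\cL|_{\epsilon=0}$ that the path crosses in
between. A single node contributes $1/\lambda$, another ball contributes a function
that is finite and nonzero at $\lambda_*$, and a marked edge contributes
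$-1/((\lambda-\tau)^2-1)$. So $r_{vv'}$ has a pole of order exactly $j_{vv'}$ at
$\lambda_*$. After division by $(-\epsilon)^m$, the equation of the pair tends to
\[
\frac1{2\pi\mathrm i}\oint h\,r_{vv'}\,\pi_{vv'}(\vb)\,d\lambda=0,\qquad
\pi_{vv'}(\vb)=\langle\vb_v,\vpsi\rangle\psi'(v')-\psi(v)\langle\vb_{v'},\vpsi'\rangle ,
\]
where $\pi_{vv'}(\vb)$ is a polynomial in $\lambda$ of degree less than $2n_0$.

If $p_{vv'}$ are any polynomials of degree less than $2n_0$, not all zero, then the
nonzero terms of $\sum r_{vv'}p_{vv'}$ have poles of distinct orders at
$\lambda_*$. The sum therefore has a pole, and its integral against some polynomial
$h$ is nonzero. By duality, we can choose $h$ so that the limit equation of each
pair is an \emph{arbitrarily prescribed} linear functional of $\pi_{vv'}(\vb)$,
independently for all pairs.

\emph{Step 4: one pair.} Suppose that $\pi_{vv'}(\vb)=0$. By coprimality,
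$\langle\vb_v,\vpsi\rangle=\phi\,\psi(v)$ and
$\langle\vb_{v'},\vpsi'\rangle=\phi\,\psi'(v')$ for one polynomial $\phi$. The
entries of $\vpsi$ have degree at most $|\cB_v|-1$, and $\psi(v)$ has degree
$|\cB_v|-1-\dist(v,a)$, so $\deg\phi\le\nu$. At each eigenvalue of $\cL_v$, the
vector $\vpsi$ is a nonzero eigenvector, by (M1). Hence $\vb_v=\phi(\cL_v)\ve_v$,
and likewise $\vb_{v'}=\phi(\cL_{v'})\ve_{v'}$. Either vector determines $\phi$,
because the trees have depth $\nu$.

\emph{Step 5: counting.} Let $\mathcal E$ be a nonempty set of pairs, forming a
graph on $\cT$ with $c$ components. By Step~4, the equations $\pi_{vv'}(\vb)=0$ for
the pairs in $\mathcal E$ leave at most $\nu+1+(c-1)n_0$ dimensions. At least
$(c-1)k_1/2\ge(c-1)n_0$ pairs lie outside $\mathcal E$. If $\mathcal E$ is empty,
there are at most $k_1n_0\le\binom{k_1}2$ unknowns. By Rado's theorem, we can
choose one functional for each pair so that at most $\nu+1$ dimensions remain. Take
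the corresponding $h$ from Step~3. The rank bound persists for small $\epsilon>0$.
\end{proof}

\section{Proof of the Recovery Theorems}\label{app:recovery}

\subsection{Regular Local Data}

Put $k_2=\nu d^{\ell_0+1}$, and fix an integer
$k>\max\{k_1d^{\ell_0+1},(d+1)k_2\}$. Call a set of nodes \emph{spread} if its
pairwise distances are at least $\ell_0$. By greedy selection, any $k$ nodes
contain a spread set of size $k_1$, and any $k_2$ nodes contain one of size $\nu$.
Put
\[
\cF=\cB(x,\nu\ell_1+s+1),\qquad J=k+s+d^{2(\nu\ell_1+s+2)},\qquad
\cW=\cB(x,\nu(R+J)).
\]
Then $J-s\ge|\cF|^2$. Let $\ell_2=\nu(R+J)+2J+(k_1n_0)^5$, and assume
$N>\ell_2$. Let $\cV$ consist of $\cB(x,\ell_2)$ and of the nodes that have all
their neighbors in this ball. The graph $\cG[\cV]$ is connected, has bounded size,
and has at least $\ell_2$ nodes. Every node outside $\cV$ has a neighbor outside
$\cV$.

A \emph{local datum} consists of a value of $\kappa$ in a fixed compact interval of
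positive numbers, weights in $[a_-,a_+]$ on the edges that meet $\cV$, and a
symmetric matrix $C$ indexed by $\cV$, with entries bounded by a fixed constant,
such that
\begin{equation}\label{eq:loccomm}
(\cL C-C\cL)_{yy'}=0\quad\text{whenever $y,y'$ and all their neighbors lie in $\cV$.}
\end{equation}
The interval and the bound are chosen so that the true model always gives a local
datum. Local data form a compact semialgebraic set. We call a datum \emph{regular}
if the following hold.
\begin{itemize}
\item[(R1)] For every spread $\cT\subseteq\cW$ of size $k_1$, the solutions of
\eqref{eq:rigid} form a space of dimension at most $\nu+1$, and the block
$C_{\cT,\cB(y,\nu)}$ has full column rank for all $y\in\cW$.
\item[(R2)] For every $o\in\cW$, no nonzero vector of $\R^\cF$ is orthogonal to all
$C\cL^i\ve_o$ with $0\le i<J-s$.
\item[(R3)] For all edges $v_1y_1,\dots,v_\nu y_\nu$ such that the $v_l$ are $\nu$
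spread nodes of $\cW$, the matrix $[(\cL^i)_{v_ly_l}]_{i,l=1}^\nu$ is invertible.
\item[(R4)] No nonzero matrix supported on $\cF\times\cF$ commutes with $\cL$.
\end{itemize}
These are finitely many lower bounds on ranks of matrices whose entries are
polynomial in the datum. For each of them take the sum of squares of the relevant
minors, and let $\Phi$ be the product of these sums. A datum is regular exactly
when $\Phi>0$.

\begin{lemma}[Quantitative regularity]\label{lem:small}
Under (A1)--(A3), the true datum satisfies
$\mathbb P(\Phi\le t)\le K_2t^{1/K_2}$ for all $t>0$, with a constant $K_2$.
\end{lemma}

\begin{proof}
First consider $\cG[\cV]$ in isolation, with $C=\cL^{-\alpha}$. Each condition is
generic, as we may check on a spanning tree where convenient. Condition (R1)
follows from Proposition~\ref{prop:rigid} and Lemma~\ref{lem:nondeg}(b). Condition
(R2) follows from Lemma~\ref{lem:nondeg}(b), since $\ve_o$ is cyclic and
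$J-s\ge|\cF|^2$. In (R3), different columns involve disjoint sets of weights, and
the entries of row $i$ are nonzero homogeneous polynomials of degree $i$. The terms
of the determinant thus have distinct multidegrees and cannot cancel. In (R4), the
range of such a matrix would contain an eigenvector supported on $\cF\ne\cV$,
contrary to (M1). So $\Phi>0$ for some positive weights on $\cG[\cV]$.

Return to $\cG$, and condition on the weights of the edges that do not meet $\cV$.
Let $w^*$ consist of the weights just found, together with weight zero on the edges
leaving $\cV$. At $w^*$ the operator $\cL$ is block diagonal, so $\Phi(w^*)>0$ has
a value that does not depend on the network outside $\cV$. On the convex hull of
$w^*$ and the box of admissible weights, every node has an edge whose weight is
bounded below. The spectrum of $\cL$ therefore stays in a fixed compact subset of
$(0,\infty)$. By the Dunford--Taylor formula, $\Phi$ extends holomorphically to a
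fixed connected complex neighborhood of this hull, with a fixed bound.

The holomorphic functions on this neighborhood that obey this bound, and whose
modulus at $w^*$ is at least a given positive constant, form a compact family by
Montel's theorem. None of them vanishes identically. So there are $j_0$ and $c>0$
such that each of them has, at each point of the box, a derivative of order at most
$j_0$ in some real unit direction with modulus at least $c$. By Cauchy's estimates,
this derivative stays above $c/2$ in modulus on a ball of fixed radius. Cover the
box by boundedly many such balls, and apply the sublevel bound on lines in the
corresponding direction. (For order zero the sublevel set in that ball is empty
when $t<c/2$.) As the joint density is bounded, this gives the claim for fixed
$(\alpha,\kappa)$.

The same $w^*$ and the same constants work for all nearby $(\alpha,\kappa)$. Since
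$\Theta$ is compact, and there are finitely many possibilities for the edges
meeting $\cV$ up to isomorphism, $K_2$ can be chosen uniformly.
\end{proof}

\subsection{The Truth Is Feasible}\label{sec:truth}

Assume \eqref{eq:sandwich}, (L1) and (L2). Let $\cI$ be the set of nodes of
$\cN_{R+J}(x)$ without hidden neighbors, and let $\cP_v$ be the true neighborhood
of $v$. Take $o$ from (L2). Then $\cI\supseteq\cB(o,J-1)$, so (P2) holds and
$|\cI|\ge J\ge k$. Let $\cI_0$ be any $k$ nodes of $\cI$. Let $\cH'=\cH(x)$, and
let $\cG'$ be the subgraph of $\cG$ induced on $\cN_{\ell_1}(x)\cup\cH(x)$.

We check (P3). By (L1), $\cH(x)\subseteq\cB(x,(\mu+1)s)$. Let $q\in\cQ_1$, and let
$\cK$ be the largest component of $\cH(x)$ adjacent to $q$, so that
$t(q)\le d|\cK|$. The nodes of $\cN_{2t(q)+2}(q)$ and their neighbors lie within
distance $\nu(2d|\cK|+2)+2\le\mu|\cK|$ of $\cK$. Hence all hidden neighbors of
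$\cQ$ lie in $\cH(x)$, while $\cQ$ and its observed neighbors lie in
$\cB(x,\ell_1)\cap\cS\subseteq\cN_{\ell_1}(x)$. The observed neighbors of $\cQ_1$
lie in $\cQ$ by \eqref{eq:sandwich}. So (P3) holds, and $\cG'$ contains every edge
of $\cG$ that meets $\cQ\cup\cH'$.

Call these patterns \emph{truthful}, and let $c_*$ be their least cost. For any
pattern put $a=\max\{A_{vy}:v\in\cI_0\}\in[a_-,a_+]$, the maximum being over all
nodes $y$. For a truthful pattern, take $\vb_v=\cL\ve_v/a$, let $B$ be the
restriction of $\cL/a$, and let $\vxi_i=C(\cL/a)^i\ve_o$ on $\cH'$. These values
obey \eqref{eq:norm}, and they solve \eqref{eq:comm}--\eqref{eq:dyn} exactly when
$\widehat C=C_\cS$. We choose the integer $K_0$ large enough to bound them.

\subsection{Every Exact Solution of Low Cost Is Correct}

\begin{proposition}[Exact identification]\label{prop:exact}
Assume \eqref{eq:sandwich}, (L1) and (L2), and fix a regular local datum. Suppose
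that a pattern of cost at most $c_*$ has unknowns that satisfy
\eqref{eq:norm}--\eqref{eq:dyn} exactly, with $C$ in place of $\widehat C$. Then
$|B_{xv}|=A_{xv}/a$ for all $v\in\cN_{\ell_1}(x)\setminus\{x\}$.
\end{proposition}

\begin{proof}
Below, $\cL$ is moved across $C$ only between vectors supported far enough inside
$\cV$ for \eqref{eq:loccomm} to apply.

\emph{Step 1: the rows come from a polynomial.} Choose a spread set
$\cT\subseteq\cI_0$ of size $k_1$. By \eqref{eq:loccomm}, every polynomial $\phi$
of degree at most $\nu$ gives a solution $(\phi(\cL)\ve_v)_v$ of the commutation
equations. On $\cT$ these solutions span $\nu+1$ dimensions. By (R1),
$\vb_v=\phi(\cL)\ve_v$ on $\cT$ for one such $\phi$. For any other $v\in\cI$, the
vector $\vb_v-\phi(\cL)\ve_v$ is then orthogonal to $C\ve_{v'}$ for all
$v'\in\cT$, so it vanishes by the second part of (R1). By \eqref{eq:norm}, $\phi$
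is not constant.

\emph{Step 2: the polynomial is affine.} Suppose that $\deg\phi\ge2$. Call
$v\in\cI_0$ exceptional if $\phi(\cL)_{vy}=0$ for some neighbor $y$ of $v$. By (R3)
there are fewer than $k_2$ exceptional nodes. For any other $v\in\cI_0$, the set
$\cP_v\subseteq\cS$ contains all neighbors of $v$, and also a node at distance
$\deg\phi$. So $v$ has no hidden neighbor, and $|\cP_v|\ge\deg v+1$. Complete the
non-exceptional nodes to the set $\cI_0$ of a truthful pattern. This lowers the
cost by at least $k-k_2-dk_2>0$, which contradicts the definition of $c_*$.

Thus $M:=\phi(\cL)=\theta\cL+\theta'I$, and $|\theta|=1/a$ by \eqref{eq:norm}. We
get $\vf_i=M^i\ve_o$. The vectors $\vg_i=CM^i\ve_o$ agree with $\vxi_i$ at observed
nodes and satisfy $\vg_{i+1}=M\vg_i$ on $\cF$. Since $M$ and $\cL$ generate the
same Krylov spaces, (R2) gives
\begin{equation}\label{eq:pe}
\vu\in\R^\cF,\quad\langle\vu,\vg_i\rangle=0\ \ (0\le i<J-s)
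\quad\Longrightarrow\quad\vu=0 .
\end{equation}

\emph{Step 3: nodes without auxiliary neighbors.} Put $\cQ_0=\cQ\setminus\cQ_1$.
For $v\in\cQ_0$, equation \eqref{eq:dyn} reads
$\langle M\ve_v-B\ve_v,\vg_i\rangle=0$. By \eqref{eq:pe}, $B\ve_v=M\ve_v$. In
particular, nodes of $\cQ_0$ have no hidden neighbors in $\cG$. If $x\in\cQ_0$ we
are done, so assume $x\in\cQ_1$.

\emph{Step 4: mapping the fitted network into the true one.} Let $B'$ be the
principal block of $B$ on $\cQ_1\cup\cH'$. Let $V$ be the smallest $B'$-invariant
subspace that contains $\R^{\cQ_1}$. It is spanned by the vectors $B'^j\ve_q$ with
$q\in\cQ_1$ and $j\le s$. For $\vc\in V$ put $E\vc=\Pi_{\cQ_0}M\Pi_{\cQ_1}\vc$. By
(P3), Step~3 and \eqref{eq:dyn},
\[
\langle B'\vc,\vxi_i\rangle=\langle\vc,\vxi_{i+1}\rangle-\langle E\vc,\vg_i\rangle
\qquad(i<J).
\]
Say that $\vu\in\R^\cF$ represents $\vc$ up to time $j$ if
$\langle\vu,\vg_i\rangle=\langle\vc,\vxi_i\rangle$ for all $i\le j$. Each $\ve_q$
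represents itself up to time $J$. If $\vu$ represents $\vc$ up to time $j$, the
last display shows that $M\vu-E\vc$ represents $B'\vc$ up to time $j-1$. Starting
from $\ve_q$, we may repeat this $s+1$ times without leaving $\cF$. So every
$\vc\in V$ has a representative up to time $J-s$, and representatives up to time
$J-s-1$ are unique by \eqref{eq:pe}. They define a linear map $\Psi:V\to\R^\cF$
with
\begin{equation}\label{eq:inter}
\Psi\ve_q=\ve_q\quad(q\in\cQ_1),\qquad M\Psi=\Psi B'+E .
\end{equation}

\emph{Step 5: the pattern encloses a region of the true graph.} Fix $q\in\cQ_1$ and
put $t=t(q)$. We claim that a node having $q$ as a nearest observed node lies within
distance $t$ of $q$. Otherwise a shortest path to it contains a node $y$ with
$\dist(y,q)=\dist(y,\cS)=t+1$. Define vectors of $V$ by
$\vc_0=\Pi_{\cH'}B'\ve_q$ and $\vc_{j+1}=\Pi_{\cH'}B'\vc_j$. They form a Krylov
sequence on the $t$ nodes of the components adjacent to $q$, so $\vc_t$ is a linear
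combination of $\vc_0,\dots,\vc_{t-1}$. By \eqref{eq:inter} and induction,
$\Psi\vc_j-M^{j+1}\ve_q$ is supported within distance $j$ of $\cS$. Thus
$(\Psi\vc_j)(y)=0$ for $j<t$, whereas $(\Psi\vc_t)(y)=(M^{t+1})_{yq}\ne0$. This
contradiction proves the claim.

Let $\cU\subseteq\cF$ be the set of nodes that have a nearest observed node in
$\cQ_1$, so that $\cU\cap\cS=\cQ_1$. Let $y\in\cU$ have nearest observed node
$q\in\cQ_1$. Let $y'$ be a neighbor of $y$, with a nearest observed node $q'$. By
the claim, $\dist(q,q')\le2t(q)+2$, so $q'\in\cQ$. If $y'$ is hidden, then $q'$ has
a hidden neighbor, so $q'\in\cQ_1$ by Step~3 and $y'\in\cU$. If $y'$ is observed,
then $y'=q'\in\cQ$. Since $\cQ_0$ has no hidden neighbors, the edges leaving $\cU$
are exactly the edges between $\cQ_1$ and $\cQ_0$. Hence
\begin{equation}\label{eq:cut}
M\Pi_\cU-\Pi_\cU M=\Pi_{\cQ_0}M\Pi_{\cQ_1}-\Pi_{\cQ_1}M\Pi_{\cQ_0}.
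\end{equation}

\emph{Step 6: symmetry removes the remaining freedom.} Give $V$ its Euclidean inner
product, for which $B'$ is self-adjoint, and put $Y=\Psi\Psi^*$. By
\eqref{eq:inter}, $MY-YM=E\Psi^*-\Psi E^*$. The map
$E^*=\Pi_{\cQ_1}M\Pi_{\cQ_0}$ takes values in $\R^{\cQ_1}$, where $\Psi$ is the
identity. So $MY-YM$ equals the right side of \eqref{eq:cut}, and (R4) gives
$Y=\Pi_\cU$.

For $q\in\cQ_1$ we now have $\|\Psi^*\ve_q\|^2=Y_{qq}=1$ and
$\langle\Psi^*\ve_q,\ve_q\rangle=1$, whence $\Psi^*\ve_q=\ve_q$. For
$q,q'\in\cQ_1$, it follows from \eqref{eq:inter} that
\[
B_{qq'}=\langle\ve_q,\Psi B'\ve_{q'}\rangle
=\langle\ve_q,M\ve_{q'}-E\ve_{q'}\rangle=M_{qq'} .
\]
So $B_{xv}=M_{xv}$ for $v\in\cQ_1$. The same holds for $v\in\cQ_0$ by Step~3. For
observed $v\notin\cQ$ both entries vanish, by (P3) and \eqref{eq:sandwich}.
\end{proof}

\subsection{From Exact Data to Samples}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
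The entries of $C$ are bounded. For $\eta\le1$, Bernstein's inequality shows that,
given the weights, all entries of $\widehat C-C_\cS$ are at most $\eta$ in modulus
except with probability $2N^2e^{-cT\eta^2}$. Work on this event, with
$\eta\le\vartheta^{R+J}/2$, so that \eqref{eq:sandwich} holds.

The residuals of \eqref{eq:comm}--\eqref{eq:dyn} are polynomials of bounded degree
in boundedly many bounded variables. Choose $K_1$ so that moving every unknown and
every covariance entry by at most $\eta$ moves each residual by at most $K_1\eta$.
Rounding the values of Section~\ref{sec:truth} to the grid preserves
\eqref{eq:norm}, so the search succeeds for all truthful patterns. The selected
pattern therefore has cost at most $c_*$, and its residuals with respect to the
true $C$ are at most $2K_1\eta$.

For a pattern of cost at most $c_*$, consider the compact semialgebraic set of all
local data and all admissible values of the unknowns. On this set, let
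$\operatorname{res}$ be the largest absolute residual, and let
\[
\operatorname{err}=\max_{v\in\cN_{\ell_1}(x)\setminus\{x\}}
\big|\,|B_{xv}|-A_{xv}/a\,\big| .
\]
By Proposition~\ref{prop:exact}, $\Phi\cdot\operatorname{err}$ vanishes wherever
$\operatorname{res}$ does. \L{}ojasiewicz's inequality gives
\[
(\Phi\cdot\operatorname{err})^{K_3}\le K_3\operatorname{res}.
\]
Up to isomorphism there are finitely many choices of the local graph, its observed
nodes, the screened sets and the pattern. So one $K_3$ serves for all of them.

By Lemma~\ref{lem:small}, $\Phi\ge(\delta/2K_2)^{K_2}$ with probability at least
$1-\delta/2$. In that case the selected solution has
\[
\operatorname{err}\le(2K_2/\delta)^{K_2}(2K_1K_3\eta)^{1/K_3}.
\]
Take $\eta=1/\lceil\delta^{-K_4}\rceil$ with $K_4$ large. Then
$\operatorname{err}\le\min\{\delta,a_-/(4a_+)\}$. All observed neighbors $v$ of $x$
lie in $\cN_{\ell_1}(x)$ and have $A_{xv}/a\ge a_-/a_+$, so thresholding returns
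exactly these nodes. For $K$ large, $T\ge\delta^{-K}\log N$ makes the sampling
failure probability at most $\delta/2$. Forming $\widehat C$ and screening take
$O(N^2T)$ operations, and the searches at one node take $\eta^{-O(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
(a) Condition on $x\in\cS$. Each component of $\cH(x)$ ends a chain
$\cK_1,\dots,\cK_m$ of distinct hidden components, in which $\cK_1$ is adjacent to
$x$ and $\dist(\cK_i,\cK_{i+1})\le\mu|\cK_i|$. A node lies in at most $(ed)^t$
connected sets of size $t$, and at most $td^{\mu t+1}$ nodes lie within distance
$\mu t$ of such a set. Disjoint sets are hidden independently. Summing over chains
gives
\[
\mathbb E|\cH(x)|\le d\sum_{m\ge1}\beta^m,\qquad
\beta=\sum_{t\ge1}t\,d^{\mu t+1}(edp)^t .
\]
Choose $p_0\in(0,1)$ so that $\beta\le\frac12$ for $p\le p_0$. Then
$\mathbb E|\cH(x)|\le d$, and with $s=\lceil3d/\varepsilon\rceil$ condition (L1)
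fails with probability at most $\varepsilon/3$. This choice of $s$ fixes $J$.

For $N\ge R$, the ball $\cB(x,R)$ contains the centers of at least $R/d^{2J+1}$
disjoint balls of radius $J$. These are fully observed independently, each with
probability at least $(1-p_0)^{d^{J+1}}$. For $R$ large, (L2) thus fails with
probability at most $\varepsilon/3$. Apply Theorem~\ref{thm:local} with
$\delta=\varepsilon/3$, where we may assume $\varepsilon\le1$.

(b) Put $s=\lceil2/\gamma\rceil$. For any fixed $\ell$, the probability that some
ball of radius $\ell$ contains more than $s$ hidden nodes is at most
$N(d^{\ell+1}p)^{s+1}=O(1/N)$. If $|\cH(x)|>s$, then building $\cH(x)$ one
component at a time exhibits $s+1$ hidden nodes within bounded distance of $x$. If
(L2) fails with $R=(s+1)d^{2J+1}$, then $s+1$ disjoint balls near $x$ each contain
a hidden node. So with probability $1-O(1/N)$ all observed nodes satisfy (L1) and
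(L2). Apply Theorem~\ref{thm:local} with $\delta=N^{-2}$ and take a union bound.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:integer}]
Join each of $s$ hidden nodes to both $x$ and $x'$, and attach a path of observed
nodes to $x$. The second graph has the extra edge $xx'$. For integer $\alpha$,
\[
C_\cS=\frac{(-1)^{\alpha-1}}{(\alpha-1)!}\,\frac{d^{\alpha-1}}{dt^{\alpha-1}}
\big[(\cL+tI)^{-1}\big]_\cS\Big|_{t=0}.
\]
The matrix $[(\cL+tI)^{-1}]_\cS$ is the inverse of a Schur complement. A hidden
node with edge weights $a,b$ contributes to the $\{x,x'\}$ block of this complement
the matrix
\[
\Sigma_{a,b}(t)=\tau\begin{pmatrix}a&0\\0&b\end{pmatrix}
-\frac1{\tau(a+b)+t}\begin{pmatrix}a^2&ab\\ab&b^2\end{pmatrix}.
\]
Let $\boldsymbol\sigma(a,b)\in\R^{3\alpha}$ list its Taylor coefficients of orders
$0,\dots,\alpha-1$. An edge $xx'$ of weight $w$ contributes $w\boldsymbol\sigma_0$,
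where $\boldsymbol\sigma_0$ is a fixed vector supported in order zero. So $C_\cS$
is the same function, in both graphs, of the path weights and of the sum of these
contributions.

Let $W$ be the span of the partial derivatives of $\boldsymbol\sigma$ on
$(a_-,a_+)^2$. We claim that $\boldsymbol\sigma_0\in W$. A linear functional that
annihilates $W$ is constant on the values of $\boldsymbol\sigma$, for all $a,b>0$
by analyticity. The coefficient of order $j$ is homogeneous of degree $1-j$ in
$(a,b)$, so the order-zero part of the functional vanishes on every
$\Sigma_{a,b}(0)$. These matrices span all symmetric $2\times2$ matrices, as the
cases $b\to0$, $a\to0$ and $a=b$ show. This proves the claim.

A sum of $3\alpha$ copies of $\boldsymbol\sigma$, with separate arguments, is at
some point a submersion into a translate of $W$. Its law therefore dominates a
positive multiple of Lebesgue measure on a ball of some radius $r$ in that
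translate. For $s=3\alpha m$ copies, the same holds on a ball of radius $mr/2$.
Take $m$ with $a_+\|\boldsymbol\sigma_0\|\le mr/4$. Then the laws of the sum with
and without the independent term $w\boldsymbol\sigma_0$ both dominate one positive
multiple of Lebesgue measure on the concentric ball of radius $mr/4$. The two laws
of $C_\cS$ thus have a common part whose mass $2c>0$ does not depend on $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Join the observed nodes $x_1,\dots,x_4$ to the root with weight $1$. Join a
hidden node $y$ to $x_1,x_3$ and a hidden node $y'$ to $x_2,x_4$, with weight $1$.
Add the edges $x_1x_2$ and $x_3x_4$ with weight $w$, and the edge $yy'$ with weight
$w'$. This gadget has eleven edges. Put $m=\tau(2+w)$, and consider the vectors
$\vu_1=\frac12(1,1,-1,-1)$ and $\vu_2=\frac12(1,-1,1,-1)$ on $x_1,\dots,x_4$.
Whatever the rest of the network, $\cL\vu_1=(m-w)\vu_1$, and $\cL$ acts on the span
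of $\vu_2$ and $(\ve_y-\ve_{y'})/\sqrt2$ by
\[
H=\begin{pmatrix}m+w&-\sqrt2\\-\sqrt2&2\tau+(\tau+1)w'\end{pmatrix}.
\]
So $\vu_1$ and $\vu_2$ are eigenvectors of $C_\cS$, with eigenvalues
$(m-w)^{-\alpha}$ and $(H^{-\alpha})_{11}$. For $w'=1$ and small $w>0$ the second
is larger, by strict convexity of $\lambda^{-\alpha}$. As $w'\to\infty$ it tends to
$(m+w)^{-\alpha}$, which is smaller. Hence they coincide for some $w,w'>0$. Then
$\vu_1-\vu_2=\ve_{x_2}-\ve_{x_3}$ is an eigenvector of $C_\cS$, so exchanging the
labels $x_2$ and $x_3$ preserves $C_\cS$. This exchange changes the observed edges.

(b) Choose $(a_-,a_+)$ to contain the weights of part~(a). Attach $n$ gadgets to an
observed path, at a constant spacing so large that (L1) holds with $s=2$ and (L2)
holds everywhere for a constant $R$. Then $n$ is proportional to $N$. In each
gadget, exchange the labels $x_2,x_3$ independently with probability $\frac12$.

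For small $\epsilon$, with probability at least $1-\exp(-c_1n\epsilon^{11})$ some
gadget has all its weights within $\epsilon$ of those of part~(a). Reveal all
weights, listed before the exchanges, and the labelings of all gadgets except the
first such one. Two equally likely hypotheses remain. Their operators are within
$O(\epsilon)$, in Frobenius norm, of two operators with the same $C_\cS$. All
spectra lie in a fixed compact subset of $(0,\infty)$, so by the Dunford--Taylor
formula the two observed covariances differ by $O(\epsilon)$ in Frobenius norm. The
Kullback--Leibler divergence between the two laws of the samples is therefore
$O(T\epsilon^2)$. With $\epsilon=c_2T^{-1/2}$ and $c_2$ small, Pinsker's inequality
shows that every test errs with probability at least $\frac14$. If
$T\le cN^{2/11}$ with $c$ small, such a gadget exists with probability at least
$\frac12$. The average error probability over the family is then at least
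$\frac18$.
\end{proof}

\end{document}
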